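\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{A short proof of Tanguy's one-sided deviation inequality for hypercontractive product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Tanguy's entropy and lower tail inequalities. They concern monotone functions with non-negative second partial derivatives, under a product of smooth positive densities on the line satisfying a logarithmic Sobolev inequality. The proof combines the Gaussian covariance identity with a weighted form of Harris's inequality. It also shows that the curvature assumption of the original statement can be dropped.
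\end{abstract}

\section{Introduction}

We begin with some background on Gaussian concentration (cf.\ \cite{Led}) and superconcentration (cf.\ \cite{Chatt}). Under the standard Gaussian measure $\gamma_n$ on $\R^n$, a Lipschitz function has Gaussian tails at the scale of its Lipschitz constant. Its true fluctuations may be much smaller: the largest coordinate is $1$-Lipschitz, yet its variance is of order $1/\log n$. For convex functions, Paouris and Valettas \cite{PV} deduced from Ehrhard's inequality that the lower tail is already Gaussian at the scale of the standard deviation.

Tanguy \cite{Tan} obtained a counterpart for other product measures and for the class
\[
\mathcal{F}_+=\{f\in C^2(\R^n,\R)\ ;\ f\text{ is monotone and }\partial^2_{ij}f\geq0\text{ for all }i,j\}.
\]
Here monotone means non-decreasing in every coordinate, or non-increasing in every coordinate. The aim of this note is a simpler proof of his theorem. We first fix the setting.

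Throughout, $\mu=\mu_1\otimes\dots\otimes\mu_n$, where each $d\mu_i=e^{-V_i}dx$ is a probability measure on $\R$ with a smooth potential $V_i:\R\to\R$. For such a measure $\nu$, on $\R$ or $\R^n$, let $H^1(\nu)$ be the space of functions which belong to $L^2(\nu)$ together with their weak gradient, and put $\Ent_\nu(g)=\E_\nu[g\log g]-\E_\nu[g]\log\E_\nu[g]$. As in \cite{Tan}, $\nu$ is called hypercontractive with constant $\rho>0$ if it satisfies the logarithmic Sobolev inequality
\begin{equation}\label{eq.lsi}
\rho\Ent_\nu(u^2)\leq2\,\E_\nu\big[|\nabla u|^2\big],\qquad u\in H^1(\nu).
\end{equation}
The measure $\gamma_n$ does so with $\rho=1$ (cf.\ \cite{Gro}).

Finally, fix a convex $\phi:\R_+\to\R_+$ with $\phi(0)=0$ and $\phi(x)=x^2/\log(e+x)$ for $x\geq1$, and set
\[
\|h\|_\phi=\inf\big\{c>0\ ;\ \E_\mu[\phi(|h|/c)]\leq1\big\},\qquad
\|\nabla f\|_\phi^2=\sum_{i=1}^n\|\partial_if\|_\phi^2 .
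\]
The last quantity is the one appearing in Talagrand's variance inequality (cf.\ \cite{Tal,CoLed}). In the statements below it is assumed finite and non-zero.

\begin{thm}[Tanguy]\label{thm.tanguy}
Suppose that each $\mu_i$ is hypercontractive with constant $\rho$ and that $V_i''\geq-\kappa$ for some $\kappa\in\R$. Then, for some $T>0$ and $c>0$ not depending on $n$, every $f\in\mathcal{F}_+$ satisfies
\[
\Ent_\mu(e^{-f})\leq C_{\rho,\kappa}\|\nabla f\|_\phi^2\,\E_\mu[e^{-f}],\qquad
C_{\rho,\kappa}=\frac{2e^{[1+\kappa/\rho]_+}}{\rho(1-e^{-2\rho T})},
\]
and $\mu(f-\E_\mu[f]\leq-t)\leq\exp\big(-ct^2/(2\|\nabla f\|_\phi^2)\big)$ for all $t\geq0$.
\end{thm}

We prove it in the following form, which makes no assumption on $V_i''$.

\begin{thm}\label{thm.main}
Suppose that each $\mu_i$ is hypercontractive with constant $\rho$. Then every $f\in\mathcal{F}_+$ satisfies
\begin{equation}\label{eq.main}
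\Ent_\mu(e^{-f})\leq\frac{64}{\rho}\,\|\nabla f\|_\phi^2\,\E_\mu[e^{-f}]
\end{equation}
and
\begin{equation}\label{eq.deviation}
\mu\big(f-\E_\mu[f]\leq-t\big)\leq\exp\bigg(-\frac{\rho\,t^2}{256\,\|\nabla f\|_\phi^2}\bigg),\qquad t\geq0 .
\end{equation}
\end{thm}

\begin{rem}
Theorem \ref{thm.tanguy} follows with $c=\rho/128$ and $T=1/(64\rho)$, since then $C_{\rho,\kappa}\geq64/\rho$ for every $\kappa$. The proof in \cite{Tan} uses $T=1/(2\rho)$, which gives a smaller constant than $64/\rho$ when $\kappa\leq2\rho$. That numerical value is also recovered, in Proposition \ref{prop.constant}.
\end{rem}

Let us compare the two arguments. The proof in \cite{Tan}, the only earlier one we know of, follows the entropy along the diffusion semigroup of $\mu$. It needs the exponential decay of entropy, a gradient commutation bound, a Feynman--Kac formula to propagate monotonicity, and Harris's inequality for both the heat kernel and $\mu$. It ends with an estimate from \cite{CoLed}, itself proved by hypercontractivity and a dyadic decomposition.

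Here the diffusion of $\mu$ is not used. We write $\mu$ as an increasing image of $\gamma_n$ and bound the entropy by one Gaussian covariance. The derivative of the change of variables may be unbounded, but by \eqref{eq.lsi} it acts like a constant against monotone functions (Lemma \ref{lem.harris}). This is the main observation, and it is why curvature plays no role. The Orlicz norm then comes from the Cauchy--Schwarz inequality (Lemma \ref{lem.orlicz}).

Several ingredients come from earlier work. Separating the factor $e^{-f}$ by Harris's inequality is the idea of \cite{Tan}, and monotone transport is combined with that inequality in \cite{Tan2}. Deviation bounds are derived from the covariance identity in \cite{BGH}; Nguyen Tien Dung \cite{Dung} treats the Gaussian case of our problem in this way. The test function in Lemma \ref{lem.harris} is the usual one for Hardy-type criteria on the line (cf.\ \cite{BG}). Lemma \ref{lem.orlicz} is a dual form of the classical embedding of $H^1$ into $L^2\log L$; see \cite{BH,FS} for other links between \eqref{eq.lsi} and inequalities of Talagrand's type.

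Section \ref{sec.tools} contains the two lemmas and Section \ref{sec.proof} the proof of Theorem \ref{thm.main}. Section \ref{sec.constant} is a complement on the constant, which neither theorem requires.

\section{Tools}\label{sec.tools}

\subsection{Three classical facts}

Let $\nu$ satisfy \eqref{eq.lsi}, let $W\geq0$ with $\E_\nu[W]\leq1$, and let $u\in H^1(\nu)$ vanish wherever $W$ does. Then, with $0\log0=0$,
\begin{equation}\label{eq.dual}
\E_\nu[u^2\log W]\leq\frac2\rho\,\E_\nu\big[|\nabla u|^2\big].
\end{equation}
Indeed, $\log x\leq x-1$ at $x=W\E_\nu[u^2]/u^2$ shows that the left-hand side is at most $\Ent_\nu(u^2)$.

Harris's inequality (cf.\ \cite{BLM}) states that $\E[AB]\leq\E[A]\,\E[B]$ when $A$ is a bounded non-increasing function, and $B$ a bounded non-decreasing function, of the same independent real random variables.

Lastly, let $Z,Y$ be independent with law $\gamma_n$, and put $Z^r=rZ+\sqrt{1-r^2}\,Y$ for $r\in[0,1]$. The pairs $(Z,Z^r)$ and $(Z^r,Z)$ have the same law. The covariance identity (cf.\ \cite{BGH}) reads
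\begin{equation}\label{eq.cov}
\Cov_{\gamma_n}(G,F)=\int_0^1\E\big[\nabla G(Z)\cdot\nabla F(Z^r)\big]\,dr,\qquad F,G\in H^1(\gamma_n).
\end{equation}
The associated operator $Rh(z)=\int_0^1\E[h(Z^r)\,|\,Z=z]\,dr$ satisfies
\begin{equation}\label{eq.energy}
\E_{\gamma_n}\big[(Rh)^2+|\nabla Rh|^2\big]=\E_{\gamma_n}[h\,Rh],\qquad h\in L^2(\gamma_n).
\end{equation}
Both identities can be read off the Hermite expansion, since a Hermite polynomial $Q$ of degree $k$ has $RQ=Q/(k+1)$ and $\E_{\gamma_n}[|\nabla Q|^2]=k\,\E_{\gamma_n}[Q^2]$.

\subsection{Transport and Harris's inequality}

Let $\tau_i$ be the increasing map sending $\gamma_1$ to $\mu_i$, and let $\sigma_i=\tau_i'$. Both densities are smooth and positive, so $\tau_i$ is a diffeomorphism of $\R$.

\begin{lem}\label{lem.harris}
Suppose that $\mu_i$ satisfies \eqref{eq.lsi}. Let $A,B\geq0$ be bounded functions of a standard Gaussian vector, with $A$ non-increasing and $B$ non-decreasing, and let $\xi$ be one coordinate of this vector. Then
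\[
\E\big[\sigma_i(\xi)^2AB\big]\leq\frac{64}{3\rho}\,\E[A]\,\E[B].
\]
\end{lem}

\begin{proof}
By Harris's inequality in the other coordinates, we may replace $A$ and $B$ by their conditional expectations given $\xi$. All functions below are thus evaluated at $\xi$.

Fix $0\leq a<b$ and let $u$ be the primitive of $\sigma_i^21_{[a,b]}$ which vanishes on $(-\infty,a]$. Then
\[
I:=\E\big[\sigma_i^21_{[a,b]}\big]=\E[u']=\E\big[(u'/\sigma_i)^2\big].
\]
The function $W(z)=e^{3z^2/8}1_{\{z>0\}}$ has Gaussian mean $1$. So \eqref{eq.dual} for $\mu_i$, applied to $u\circ\tau_i^{-1}$ and $W\circ\tau_i^{-1}$, gives $\frac38\E[\xi^2u^2]\leq\frac2\rho I$. By Gaussian integration by parts and Cauchy--Schwarz,
\[
I^2=\E[\xi u]^2\leq\p(\xi>a)\,\E[\xi^2u^2]\leq\frac{16}{3\rho}\,\p(\xi>a)\,I .
\]
Letting $b\to\infty$, we get $\E[\sigma_i^21_{\{\xi>a\}}]\leq\frac{16}{3\rho}\p(\xi>a)$ for all $a\geq0$.

The superlevel sets of $B1_{(0,\infty)}$ are half-lines, so integrating over the levels gives $\E[\sigma_i^2B1_{\{\xi>0\}}]\leq\frac{16}{3\rho}\E[B]$. On $(0,\infty)$ we also have $A\leq A(0)\leq2\E[A]$. Hence
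\[
\E\big[\sigma_i^2AB\,1_{\{\xi>0\}}\big]\leq\frac{32}{3\rho}\,\E[A]\,\E[B].
\]
Reflection preserves \eqref{eq.lsi} and exchanges the roles of $A$ and $B$, so the same bound holds on $\{\xi<0\}$.
\end{proof}

\subsection{The Orlicz norm}

For all $x\geq0$ we have $x^2/\log(e+x)\leq\phi(x)+\frac12$. Only $x\in[\frac12,1]$ needs checking. There convexity, $\phi(1)>\frac34$ and $\phi'(1+)<2$ give $\phi(x)\geq2x-\frac54\geq x^2-\frac12$.

\begin{lem}\label{lem.orlicz}
Let $\nu$ satisfy \eqref{eq.lsi}, let $h\geq0$ be bounded, and let $w\in H^1(\nu)$ satisfy $\E_\nu[\rho w^2+|\nabla w|^2]=\E_\nu[hw]$. Then, with the norm taken under $\nu$,
\[
\E_\nu[hw]\leq\frac3\rho\,\|h\|_\phi^2 .
\]
In particular, by \eqref{eq.energy}, $\E_{\gamma_n}[h\,Rh]\leq3\|h\|_\phi^2$ with the norm taken under $\gamma_n$.
\end{lem}

\begin{proof}
By homogeneity, it suffices to prove $\E_\nu[hw]\leq3/\rho$ when $\E_\nu[\phi(h)]\leq1$. Put $\ell=\log(e+h)$, so that $\E_\nu[h^2/\ell]\leq\frac32$. Since $\phi(2)>1$, Jensen's inequality gives $\E_\nu[h]\leq2$. We may therefore take $W=(e+h)/e^2$ in \eqref{eq.dual}:
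\[
\E_\nu[\ell w^2]\leq2\,\E_\nu[w^2]+\frac2\rho\,\E_\nu\big[|\nabla w|^2\big]=\frac2\rho\,\E_\nu[hw].
\]
By Cauchy--Schwarz, $\E_\nu[hw]^2\leq\E_\nu[h^2/\ell]\,\E_\nu[\ell w^2]\leq\frac3\rho\E_\nu[hw]$.
\end{proof}

\section{The lower tail -- Proof of Theorem \ref{thm.main}}\label{sec.proof}

\begin{proof}
We first consider a function $f$ such that
\begin{equation}\label{eq.class}
f\text{ is bounded and Lipschitz, and }\ 0\leq\partial_if\leq h_i\ \text{ a.e. for all }i,
\end{equation}
where the $h_i$ are bounded, continuous and non-decreasing. Put $\tau(z)=(\tau_1(z_1),\dots,\tau_n(z_n))$, $F=f\circ\tau$ and $H_i=h_i\circ\tau$. Then $0\leq\partial_iF\leq\sigma_i(z_i)H_i$ a.e., and $F\in H^1(\gamma_n)$ by Lemma \ref{lem.harris}. Jensen's inequality $\log\E[e^{-F}]\geq-\E[F]$ and \eqref{eq.cov} give
\begin{align*}
\Ent_\mu(e^{-f})&\leq-\Cov_{\gamma_n}(e^{-F},F)\\
&\leq\sum_{i=1}^n\int_0^1\E\Big[\sigma_i(Z_i)\sigma_i(Z_i^r)\,e^{-F(Z)}\,H_i(Z)H_i(Z^r)\Big]dr\\
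&\leq\sum_{i=1}^n\int_0^1\E\Big[\sigma_i(Z_i)^2\,
\underbrace{\tfrac12\big(e^{-F(Z)}+e^{-F(Z^r)}\big)}_{A}\,
\underbrace{H_i(Z)H_i(Z^r)}_{B}\Big]dr .
\end{align*}
The last line uses $2st\leq s^2+t^2$ and the symmetry between $Z$ and $Z^r$. As functions of $(Z,Y)$, $A$ is non-increasing and $B$ is non-decreasing. Moreover $\E[A]=\E_\mu[e^{-f}]$, and $H_i(Z)$ has the law of $h_i$ under $\mu$. Lemmas \ref{lem.harris} and \ref{lem.orlicz} thus yield
\begin{equation}\label{eq.entropy}
\Ent_\mu(e^{-f})\leq\frac{64}{3\rho}\,\E_\mu[e^{-f}]\sum_{i=1}^n\E_{\gamma_n}[H_i\,RH_i]\leq K\,\E_\mu[e^{-f}]
\end{equation}
for any $K\geq\frac{64}\rho\sum_i\|h_i\|_\phi^2$.

The rest is routine. Applied to $\theta f$, inequality \eqref{eq.entropy} says that $\theta^{-1}\log\E_\mu[e^{-\theta f}]$ has derivative at most $K$ for $\theta>0$ (Herbst's argument). This function tends to $-\E_\mu[f]$ at $0$, so
\begin{equation}\label{eq.laplace}
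\log\E_\mu[e^{-\theta f}]+\theta\,\E_\mu[f]\leq K\theta^2,\qquad\theta>0 .
\end{equation}

Now let $f\in\mathcal{F}_+$ and $K=\frac{64}\rho\|\nabla f\|_\phi^2$. After reflecting $f$ and $\mu$ if necessary, $f$ is non-decreasing. Write $x\wedge N$ for the vector with coordinates $\min(x_i,N)$. For $N\geq1$, the function $f_N(x)=\max(f(x\wedge N),-N)$ satisfies \eqref{eq.class} with $h_i(x)=(\partial_if)(x\wedge N)\leq\partial_if(x)$. Also $f_N\to f$ pointwise, and
\[
f_N(x)\geq f(x\wedge0)\geq f(0)-|\nabla f(0)|\,|x| .
\]
By \eqref{eq.lsi}, $|x|$ has exponential moments of every order under $\mu$ (cf.\ \cite{Led}). Dominated convergence, with Fatou's lemma for $\E_\mu[f_N]$, therefore carries the bound $\Ent_\mu(e^{-f_N})\leq K\E_\mu[e^{-f_N}]$ and \eqref{eq.laplace} over to $f$. This proves \eqref{eq.main} and shows that $f$ is integrable. Markov's inequality with $\theta=t/(2K)$ gives \eqref{eq.deviation}.
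\end{proof}

\begin{rem}
If $\mu=\gamma_n$, then $\sigma_i=1$ and Harris's inequality replaces Lemma \ref{lem.harris}, with constant $1$. By \eqref{eq.cov}, $\sum_i\E_{\gamma_n}[\partial_if\,R\partial_if]=\Var_{\gamma_n}(f)$. The same lines thus give the Gaussian refinement noted in \cite{Tan}:
\[
\Ent_{\gamma_n}(e^{-f})\leq\Var_{\gamma_n}(f)\,\E_{\gamma_n}[e^{-f}],\qquad f\in\mathcal{F}_+\cap H^1(\gamma_n).
\]
\end{rem}

\section{About the constant}\label{sec.constant}

When a curvature bound is available, Lemma \ref{lem.orlicz} can be applied to $\mu$ itself. This brings back the diffusion of $\mu$ and the intertwining relation used in \cite{Tan}. In return, since $2/(1-e^{-1})>3$, the resulting constant is smaller than $C_{\rho,\kappa}$ at $T=1/(2\rho)$ for every $\kappa$.

\begin{prop}\label{prop.constant}
Under the assumptions of Theorem \ref{thm.tanguy}, inequality \eqref{eq.main} holds with $64$ replaced by $3+\frac32[1+\kappa/\rho]_+$.
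\end{prop}

\begin{proof}
By the truncation above, it suffices to treat $f$ as in \eqref{eq.class}. We may assume that $a=\rho+\kappa>0$, since the other case follows by letting $\kappa\downarrow-\rho$. The product $\mu$ satisfies \eqref{eq.lsi} by tensorization (cf.\ \cite{BGL}). Below, $\E$ means $\E_\mu$.

Let $(P_t)$ be the semigroup of the diffusion $dX_t^i=-V_i'(X_t^i)\,dt+\sqrt2\,dB_t^i$, and let $U_b=\int_0^\infty e^{-bt}P_t\,dt$ for $b>0$. The operator $U_b$ is symmetric on $L^2(\mu)$, takes values in $H^1(\mu)$, and satisfies (cf.\ \cite{BGL})
\begin{equation}\label{eq.resolvent}
\E[\nabla U_bg\cdot\nabla\psi]=\E[(g-bU_bg)\,\psi],\qquad\psi\in H^1(\mu).
\end{equation}
For fixed noise, $X_t^i$ depends on the starting point only through $x_i$, with derivative $\exp(-\int_0^tV_i''(X_s^i)\,ds)\in(0,e^{\kappa t}]$. Hence $U_b$ preserves monotonicity, and $|\partial_iU_ag|\leq U_\rho|\partial_ig|$ a.e.\ for bounded Lipschitz $g$.

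Put $g=e^{-f}/\E[e^{-f}]$, $G=aU_ag$ and $D=\E[(g-G)\log g]$. Both $g$ and $G$ lie between two positive constants. Apply \eqref{eq.dual} with $u=\sqrt G$ and $W=g$, then \eqref{eq.resolvent}, and then $(g-G)(\log g-\log G)\geq0$:
\[
\E[G\log g]\leq\frac1{2\rho}\E[\nabla G\cdot\nabla\log G]=\frac a{2\rho}\E[(g-G)\log G]\leq\frac a{2\rho}D .
\]
Thus $\Ent_\mu(g)\leq(1+\frac a{2\rho})D$. Finally, symmetry and Harris's inequality give
\[
D=\E[\nabla U_ag\cdot\nabla\log g]\leq\sum_i\E[h_i\,U_\rho(gh_i)]=\sum_i\E[g\,h_i\,U_\rho h_i]\leq\sum_i\E[h_i\,U_\rho h_i].
\]
By \eqref{eq.resolvent}, Lemma \ref{lem.orlicz} applies with $w=U_\rho h_i$, so $D\leq\frac3\rho\sum_i\|h_i\|_\phi^2$.
\end{proof}

\end{document}
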